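# Identifiability by common backdoor in summary causal graphs: a short proof through exit arrows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yvernes, Assaad, Devijver and Gaussier characterized the total effects of multiple interventions that admit a common backdoor set in a summary causal graph, and gave an algorithm to recognize them. We give a shorter, self-contained proof of this result. An unblockable backdoor path can be cut at the arrow by which it leaves the possible ancestors of the interventions, and such a path can be rebuilt from that arrow alone. Identifiability thus reduces to inequalities on single arcs of the summary graph, which can be checked in linear time. Under *consistency throughout time*, exactly one more configuration is identifiable, which corrects a case of the original analysis.

## 1 Introduction

Monitored systems often contain feedback loops whose structure is known but whose delays are not. In a heated room, for instance, the opening $V$ of a valve drives the temperature $H$ of a radiator. The radiator drives the room temperature $Y$, which acts on the valve through a thermostat:

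$$V\to H\to Y\to V. \tag{1}$$

One may ask how $Y_t$ responds when $V_{t-1}$ and $H_{t-1}$ are set by hand. To answer by backdoor adjustment, one needs a single set of covariates that is valid for every choice of delays.

Yvernes et al. (2025a), hereafter YADG, determined when such a set exists. Their main result has two parts: a condition on paths in all compatible graphs (their Theorem 1), and a procedure that decides it from the summary graph (their Theorem 2). Their proof treats paths with and without a fork separately. It computes accessibility times for each intervention with a priority queue, proves that search correct by induction, and uncrosses the two branches of a fork. The adjustment formula comes from repeated use of the do-calculus.

We prove both parts without these steps. The idea is to split a path where it leaves the ancestors of the interventions, instead of at its fork. The two pieces then lie in complementary sets, so they cannot meet, and the second piece cannot meet an intervention. Only ordinary reachability is left to compute.

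Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the main result, Section 5 adds consistency throughout time, and Section 6 concludes. Complete proofs are in the Supplementary Material, where the main result needs only Sections A and B.

## 2 State of the art

For a known causal graph, the backdoor criterion is due to Pearl (2009), and Maathuis and Colombo (2015) generalized it. Perković et al. (2018) and van der Zander et al. (2019) showed that the existence of a valid set can be settled by testing one canonical set. Theorem 1 below follows this pattern.

For summary causal graphs with one intervention, Assaad et al. (2024) gave sufficient conditions. YADG proved them necessary, and Belciug et al. (2025) restated them using strongly connected components. For several interventions, the closest work is YADG. Yvernes et al. (2025b) treat the broader adjustment criterion, with a pseudo-linear algorithm. We know of no earlier reduction of the multiple-intervention problem to single arcs.

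Several of our ingredients are borrowed. The cone of descendants, the closure argument behind the equivalence 1 ⇔ 2 of Theorem 1, and the completion of a path into a compatible graph all come from YADG. Working in one graph that contains all compatible graphs parallels the unfolded graph of Yvernes et al. (2025c) for cluster graphs. The adjustment formula is obtained from the usual truncated factorization (Robins, 1986; Pearl, 2009). The new ingredient is the exit arrow.

## 3 Context

A *path* is a sequence of distinct vertices, with one arrow specified between consecutive ones. A *backdoor path* starts with an arrow pointing to its first vertex. An interior vertex is a *collider* if both adjacent arrows point to it. A set $\mathcal Z$ *blocks* a path if it contains an interior non-collider, or if some collider has no descendant in $\mathcal Z$.

Every vertex is its own ancestor and descendant. We write $A\rightsquigarrow B$ when there is a directed walk with at least one arrow from $A$ to $B$.

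### 3.1 Causal graphs in time series

A *summary causal graph* (SCG) is a finite directed graph $\mathcal G^s=(\mathcal V^s,\mathcal E^s)$, possibly with cycles and self-loops. We call its vertices *series* and its edges *arcs*.

A *full-time causal graph* (FTCG) is an acyclic directed graph on $\mathcal V^f=\{A_s: A\in\mathcal V^s,\ s\in\mathbb Z\}$ whose arrows $A_s\to B_u$ satisfy $s\le u$. Such an arrow *projects* to $A\to B$, and is *instantaneous* if $s=u$. An FTCG is a *candidate* if its arrows project onto exactly $\mathcal E^s$.

**Assumption 1 (Causal sufficiency).** The data come from a causal model without hidden confounding, whose graph is a candidate.

We use this in its standard form. Given its parents, each variable is independent of its non-descendants. An intervention fixes its targets, and preserves this property, the conditional laws of the other variables given their parents, and the joint law of the non-descendants of the targets.

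### 3.2 Problem setup

Let $\mathcal X\subset\mathcal V^f$ be a set of $n$ *interventions*, and let $\mathcal Y$ be a finite set of *outcomes* disjoint from $\mathcal X$. A path from $\mathcal X$ is *proper* if only its first vertex is in $\mathcal X$.

**Definition 1 (Common backdoor).** The effect $P(y\mid \mathrm{do}(x))$ is *identifiable by common backdoor* if some $\mathcal Z\subseteq\mathcal V^f\setminus(\mathcal X\cup\mathcal Y)$ satisfies the following in every candidate:

1. $\mathcal Z$ contains no descendant of $\mathcal X$;
2. $\mathcal Z$ blocks all proper backdoor paths from $\mathcal X$ to $\mathcal Y$.

**Definition 2 (Cone of descendants).** $\mathcal{CD}$ is the set of vertices that descend from $\mathcal X$ in some candidate. We put $\mathcal{NC}=\mathcal{CD}\setminus\mathcal X$ and $\mathcal C=\mathcal V^f\setminus\mathcal{CD}$.

YADG phrase both definitions by deleting arrows at the other interventions, which is equivalent. In Definition 1, the deletion does not affect directed paths into $\mathcal Z$, and any surviving non-proper path is blocked at a collider in $\mathcal X$. In Definition 2, a directed path can be started at its last intervention.

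We assume $\mathcal Y\subseteq\mathcal{NC}$. From Section 4.2 on we also assume, with YADG, that $\mathcal Y=\{Y_t\}$ and that no intervention is later than $t$.

The standing assumptions of YADG imply $Y_t\in\mathcal{NC}$, except when all interventions are on the series $Y$ and $Y\not\rightsquigarrow Y$. In that trivial case the effect is $P(y_t)$, and every backdoor path is blocked at its second vertex by $\mathcal C\setminus\{Y_t\}$. The results below then hold with this set in place of $\mathcal C$.

## 4 Identifiability by Common Backdoor

### 4.1 Necessary and sufficient condition based on exit arrows

**Definition 3 (Unfolded graph).** The graph $\mathcal U$ on $\mathcal V^f$ has an arrow $A_s\to B_u$ whenever $A\to B$ is an arc, $s\le u$ and $A_s\ne B_u$.

The graph $\mathcal U$ contains every candidate, and may have cycles.

**Lemma 1.**

1. Every path of $\mathcal U$ lies in some candidate. In particular, $\mathcal{CD}=\mathrm{Desc}(\mathcal X,\mathcal U)$.
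2. For $A_s\neq B_u$, we have $A_s\rightsquigarrow B_u$ in $\mathcal U$ if and only if $s\le u$ and $A\rightsquigarrow B$ in $\mathcal G^s$.

**Definition 4 (Exit).** Let
$$\mathcal A=\mathrm{Anc}(\mathcal X,\mathcal U),\qquad \mathcal R=\mathrm{Anc}(\mathcal Y,\mathcal U)\setminus\mathcal A .$$
The vertices of $\mathcal{NC}\cap\mathcal A$ are called *intermediate*. An *exit* is an arrow of $\mathcal U$ from an intermediate vertex to $\mathcal R$.

Finally, an *obstruction* is a proper, collider-free backdoor path from $\mathcal X$ to $\mathcal Y$ with all its vertices in $\mathcal{CD}$.

**Theorem 1.** The following statements are equivalent:

1. The effect is identifiable by common backdoor.
2. No candidate contains an obstruction.
3. No outcome lies in $\mathcal A$, and there is no exit.

When they hold, $\mathcal C$ is a common backdoor set and
$$P(y\mid \mathrm{do}(x))=\sum_z P(y\mid x,z)\,P(z). \tag{2}$$

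The sum denotes integration over the values of $\mathcal C$, under the usual positivity condition that makes the right-hand side well defined.

The equivalence 1 ⇔ 2 and formula (2) form Theorem 1 of YADG. Statement 3 takes the place of their Lemmas 3–6, Corollary 1 and Algorithm 2. It expresses that an exit $f\to w$ always extends to an obstruction:

$$\underbrace{X_s\leftarrow\cdots\leftarrow f}_{\text{inside }\mathcal A}\ \longrightarrow\ \underbrace{w\to\cdots\to Y_t}_{\text{outside }\mathcal A}.$$

### 4.2 In practice

For each series $F$, with $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$, define

$$\begin{aligned}
\alpha(F)&=\min\{s: X_s\in\mathcal X,\ X\rightsquigarrow F\}, & a(F)&=\min\{u\ge\alpha(F):F_u\notin\mathcal X\},\\
\beta(F)&=\max\{s: X_s\in\mathcal X,\ F\rightsquigarrow X\}, & b(F)&=\max\{u\le t:F_u\notin\mathcal X\}.
\end{aligned}$$

**Theorem 2.** The effect on $Y_t$ is identifiable by common backdoor if and only if $\beta(Y)<t$ and no arc $F\to W$ satisfies
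$$W\in\mathrm{Anc}(Y,\mathcal G^s),\qquad a(F)\le\min\{\beta(F),b(W)\},\qquad \beta(W)<b(W). \tag{3}$$
This can be decided in $\mathcal O(n+|\mathcal V^s|+|\mathcal E^s|)$ operations.

Theorem 2 of YADG has the bound $\mathcal O(n(|\mathcal E^s|+|\mathcal V^s|\log|\mathcal V^s|))$, which their supplement lowers to $\mathcal O(n\log n+|\mathcal E^s|+|\mathcal V^s|\log|\mathcal V^s|)$. The particular test made by their algorithm also follows from Theorem 1 (see the end of Section B).

## 5 With consistency throughout time

**Assumption 2 (Consistency throughout time).** Only candidates that are invariant under time shifts are allowed.

The cone is unchanged under this assumption. The equivalence 1 ⇔ 2 of Theorem 1, the set $\mathcal C$ and formula (2) remain valid, with the same proof. Statement 3 acquires one exception.

### 5.1 Identifiability

**Theorem 3.** Under Assumption 2, the effect on $Y_t$ is identifiable by common backdoor if and only if $Y_t\notin\mathcal A$ and either there is no exit, or some series $W\ne Y$ satisfies:

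> **(E)** $Y_{t-1}\to W_t$ is the only exit, and $W_{t-1}$ is the only child of $Y_{t-1}$ in $\mathcal U$ that lies in $\mathcal A$.

This can be decided in $\mathcal O(n+|\mathcal V^s|+|\mathcal E^s|)$ operations.

This differs from Lemma 7 of YADG, on which their Theorem 3 rests. Condition 2(b)(ii) of that lemma guards against two opposite instantaneous arrows, but time shifts can also create longer cycles. Section 6 gives an example.

### 5.2 Monovariate case

For one intervention we recover the known conditions (YADG, Theorem 4), in the form given by Belciug et al. (2025).

**Corollary 1.** Let $\mathcal X=\{X_{t-\gamma}\}$ with $X\neq Y$ and $X\rightsquigarrow Y$, and let $K$ be the strongly connected component of $X$. The effect is identifiable by common backdoor exactly in the following cases:

- $K=\{X\}$;
- $\gamma=0$, and no series of $K\setminus\{X\}$ is an ancestor of $Y$ in $\mathcal G^s\setminus\{X\}$;
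- Assumption 2 holds, $\gamma=1$, $K=\{X,Y\}$, and $Y$ has no self-loop.

## 6 Conclusion

A common backdoor set fails to exist precisely when an outcome is a possible ancestor of an intervention, or when there is an exit. This gives a short proof of the characterization of YADG and a linear-time test. Consistency throughout time adds only configuration (E).

Return to the heated room (1), with $\mathcal X=\{V_{t-1},H_{t-1}\}$. Here $\mathcal{CD}$ consists of all vertices from time $t-1$ on, and $\mathcal A$ of all vertices up to time $t-1$. The only exit is $Y_{t-1}\to V_t$, and the only obstruction is
$$V_{t-1}\leftarrow Y_{t-1}\to V_t\to H_t\to Y_t .$$
Without Assumption 2, there is therefore no common backdoor set.

A shift-invariant graph containing this path would contain the cycle $Y_t\to V_t\to H_t\to Y_t$. Under Assumption 2, the variables before time $t-1$ thus form a common backdoor set, although condition 2(b)(ii) of Lemma 7 of YADG holds.

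## References

- Assaad, C. K., Devijver, E., Gaussier, E., Gössler, G., and Meynaoui, A. (2024). Identifiability of total effects from abstractions of time series causal graphs. *UAI*. arXiv:2310.14691.
- Belciug, I., Ferreira, S., and Assaad, C. K. (2025). On efficient adjustment for micro causal effects in summary causal graphs. arXiv:2512.18315.
- Maathuis, M. H. and Colombo, D. (2015). A generalized back-door criterion. *Annals of Statistics* 43.
- Pearl, J. (2009). *Causality*, 2nd edition. Cambridge University Press.
- Perković, E., Textor, J., Kalisch, M., and Maathuis, M. H. (2018). Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR* 18.
- Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7.
- Tarjan, R. (1972). Depth-first search and linear graph algorithms. *SIAM Journal on Computing* 1.
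- van der Zander, B., Liśkiewicz, M., and Textor, J. (2019). Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence* 270.
- Yvernes, C., Assaad, C. K., Devijver, E., and Gaussier, E. (2025a). Identifiability by common backdoor in summary causal graphs of time series. arXiv preprint, June 2025.
- Yvernes, C., Devijver, E., and Gaussier, E. (2025b). Complete characterization for adjustment in summary causal graphs of time series. *UAI*, PMLR 286, 4844–4871.
- Yvernes, C., Devijver, E., Ribeiro, A. H., Clausel, M., and Gaussier, E. (2025c). Relaxing partition admissibility in Cluster-DAGs: a causal calculus with arbitrary variable clustering. arXiv:2511.01396.

---

# Supplementary Material

## A Building candidates

**Proof of Lemma 1.**

1. Add to the path all arrows $A_{u-1}\to B_u$ of $\mathcal U$. The result projects onto $\mathcal E^s$. A directed cycle would stay at one time, so it would use only arrows of the path, which is impossible.

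2. A directed walk of $\mathcal U$ projects to a directed walk and never goes back in time. Conversely, take a shortest walk $A\rightsquigarrow B$. Place its first vertex at time $s$ and all the others at time $u$. This is a directed path of $\mathcal U$, which we call a *lift*. ∎

## B Proofs of Section 4

**Proof of Theorem 1.** By Lemma 1, no arrow of $\mathcal U$ leaves $\mathcal{CD}$. By definition, no arrow enters $\mathcal A$ from outside.

**1 ⇒ 2.** A common backdoor set is disjoint from $\mathcal{CD}$, so it cannot block an obstruction.

**2 ⇒ 1.** The set $\mathcal C$ contains no outcome and no descendant of $\mathcal X$. Take a proper backdoor path from $\mathcal X$ to $\mathcal Y$ in a candidate. By statement 2, it has a first vertex $v$ that is a collider or lies outside $\mathcal{CD}$.

- If $v\in\mathcal{CD}$, then $v$ is a collider with no descendant in $\mathcal C$.
- Otherwise $v$ points to its predecessor, which lies in $\mathcal{CD}$. So $v$ is an interior non-collider in $\mathcal C$.

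In both cases $\mathcal C$ blocks the path.

**3 ⇒ 2.** An obstruction consists of two directed branches from one vertex, one to $\mathcal X$ and one, possibly trivial, to an outcome. The second branch starts in $\mathcal A$ and stays in $\mathcal{NC}$. So it either ends in $\mathcal A$ or contains an exit.

**2 ⇒ 3.** From any intermediate vertex $f$, follow a directed path of $\mathcal U$ to $\mathcal X$ and stop at the first intervention. Call this path $\lambda$. It lies in $\mathcal{CD}\cap\mathcal A$.

- If an outcome lies in $\mathcal A$, take it as $f$. Then $\lambda$, read backwards, is an obstruction.
- If $f\to w$ is an exit, take any directed path $\rho$ from $w$ to an outcome. It lies in $\mathcal{CD}\setminus\mathcal A$, so it meets neither $\lambda$ nor $\mathcal X$. Then $\lambda$, the exit and $\rho$ form an obstruction.

By Lemma 1, either obstruction lies in a candidate.

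**Formula (2).** In the true FTCG, let $M\supseteq\mathcal Y$ be the set of vertices that reach $\mathcal Y$ by a directed path inside $\mathcal{NC}$. It is finite, because its times lie between the first intervention and the last outcome. Its parents lie in $M\cup\mathcal X\cup\mathcal C$.

The set $M$ has no descendant in $\mathcal C$. It has none in $\mathcal X$ either: a shortest directed path from $M$ to $\mathcal X$, joined to a directed path inside $M$ from its first vertex to $\mathcal Y$, would be an obstruction. Applying Assumption 1 along a topological order of $M$ therefore gives
$$P(m\mid x,z)=\prod_{V\in M}P(v\mid \mathrm{pa}(V))=P(m\mid \mathrm{do}(x),z).$$
Marginalize over $M\setminus\mathcal Y$, and average over $z$, whose law is unchanged by the intervention. ∎

**Proof of Theorem 2.** By Lemma 1, a vertex $F_u\notin\mathcal X$ satisfies
$$F_u\in\mathcal{CD}\iff u\ge\alpha(F),\qquad F_u\in\mathcal A\iff u\le\beta(F).$$
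In particular, $Y_t\notin\mathcal A$ means $\beta(Y)<t$.

An exit $F_u\to W_v$ has $W\in\mathrm{Anc}(Y,\mathcal G^s)$ and
$$a(F)\le u\le\beta(F),\qquad u\le v,\qquad \beta(W)<v\le b(W),$$
which gives (3). Conversely, (3) makes $F_{a(F)}$ intermediate and puts $W_{b(W)}$ in $\mathcal R$ (when $W=Y$, note that $b(Y)=t$). So $F_{a(F)}\to W_{b(W)}$ is an exit. The criterion now follows from Theorem 1.

**Complexity.** The strongly connected components of a directed graph, in topological order, can be computed in linear time (Tarjan, 1972). One pass in this order gives, for each series, the earliest intervention time among its ancestors. Then $\alpha(F)$ is the minimum of these values over the parents of $F$. The function $\beta$ is computed symmetrically, and one search gives $\mathrm{Anc}(Y,\mathcal G^s)$.

If $F$ carries $n_F$ interventions, then $b(F)\in[t-n_F,t]$, and $a(F)\in[\alpha(F),\alpha(F)+n_F]$ when $\alpha(F)$ is finite. Each is found by marking the interventions in an array of length $n_F+1$. Finally, (3) takes constant time per arc. ∎

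**Remark (the original test).** Algorithm 3 of YADG first rejects if $Y_t\in\mathcal A$. Otherwise, it rejects when some series has a vertex of $\mathcal{NC}$ that reaches $\mathcal X$, and one that reaches $Y_t$, by nontrivial directed paths through $\mathcal{NC}$. The tail of an exit has both properties. Conversely, the earlier of the two vertices has both properties, since the tail of a first arrow can be moved back in time. It is then intermediate, and its path to $Y_t$ contains an exit. So that test is equivalent to statement 3.

## C Proofs of Section 5

Call a path of $\mathcal U$ *consistent* if its instantaneous arrows project to an acyclic graph. These are exactly the paths that lie in shift-invariant candidates. Necessity is clear, and for sufficiency we add all shifts of the path to the construction of Section A.

A path whose instantaneous arrows all lie at one time is consistent. In particular lifts are consistent, so the cone is unchanged. The proofs of 1 ⇔ 2 and of (2) then apply as written: the effect is identifiable if and only if no obstruction is consistent.

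**Proof of Theorem 3.** A *stopped lift* is a lift to $\mathcal X$, stopped at its first intervention. If $Y_t\in\mathcal A$, a stopped lift from $Y_t$ gives a consistent obstruction. If $Y_t\notin\mathcal A$ and there is no exit, there is no obstruction at all. So assume that $Y_t\notin\mathcal A$ and that an exit exists.

**(E) is sufficient.** Any obstruction contains an exit, so it ends with $Y_{t-1}\to W_t\rightsquigarrow Y_t$. The vertex before $Y_{t-1}$ cannot point to it along the path: that vertex would be intermediate, and its arrow to $Y_t$ in $\mathcal U$ would be a second exit. So it is a child of $Y_{t-1}$ in $\mathcal A$, namely $W_{t-1}$. The instantaneous arrows then project to a graph containing the cycle $Y\to W\rightsquigarrow Y$.

**(E) is necessary.** Suppose that no obstruction is consistent. Call a series *intermediate* if it has an intermediate vertex, and call $S$ *free* if $S_t\in\mathcal R$. An *exit arc* is the projection of an exit. Every arc from an intermediate series to a free series is an exit arc, and $Y$ is free.

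Take an exit $F_u\to W_v$, choosing $v=t$ if $W$ is free. If $W$ is not free, it lies on no cycle, since otherwise $W_v\rightsquigarrow W_t\in\mathcal A$. Build an obstruction as in Section B, from any consistent $\lambda$ and a lift $\rho$ (trivial if $W=Y$). Every series of $\rho$ after $W$ is free and closer to $Y$ than $W$ is, in directed distance.

The instantaneous arrows of this obstruction yield a projected cycle. Hence $u<t$, as otherwise the whole path lies at time $t$. The exit does not contribute to the cycle, because either $u<v=t$ or $W$ lies on no cycle. Since $\lambda$ and $\rho$ are each consistent, the cycle passes from $\lambda$ to $\rho$ and back. Therefore:

- **(i)** some instantaneous arrow of $\lambda$ projects to an exit arc whose head is a free series of $\rho$ other than $Y$; in particular $W\ne Y$;
- **(ii)** some series $Q$ of $\rho$ contains the tail of an arrow of $\lambda$, and so is intermediate.

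*Step 1: every exit arc starts at $Y$.* Otherwise, among exit arcs $F\to W$ with $F\ne Y$, choose one with $W$ closest to $Y$. Let $\lambda$ be a stopped lift, and take $Q$ from (ii). If $Q\neq Y$, the arc of $\rho$ leaving $Q$ contradicts this choice. If $Q=Y$, the arc by which $\lambda$ first enters the series $Y$ contradicts it.

*Step 2: the children in $\mathcal A$.* Choose an exit arc $Y\to W$ with $W$ closest to $Y$. By Step 1 and this choice, the arc in (i) can only be $Y\to W$. So $W\ne Y$ is free. Since no exit arc ends at $Y$, no intermediate series is a parent of $Y$.

Let $Y_u$ be intermediate, and take any arrow from $Y_u$ into $\mathcal A$. Unless its head is an intervention, continue by a stopped lift. The resulting $\lambda$ never returns to the series $Y$, so it is a consistent path. Apply (i) with the exit $Y_u\to W_t$: the first arrow of $\lambda$ must be $Y_u\to W_u$. Thus $W_u$ is the only child of $Y_u$ in $\mathcal A$, and $u<t$.

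Moreover $W_u\in\mathcal X$. Otherwise $W$ would be intermediate, and the first arc of $\rho$ would contradict Step 1.

*Step 3: the exit is unique.* If $u<t-1$, then $W_{t-1}\notin\mathcal A$ by Step 2. So $W_u\leftarrow Y_u\to W_{t-1}$, followed by a lift to $Y_t$, is an obstruction. No instantaneous arrow of it leaves the series $W$, and all but $Y_u\to W_u$ lie at time $t$. It is therefore consistent, a contradiction.

Hence every exit has the form $Y_{t-1}\to W'_v$, with $W'\ne Y$ an ancestor of $Y$. Then $W'_{t-1}\rightsquigarrow Y_{t-1}$, so $W'_{t-1}$ is a child of $Y_{t-1}$ in $\mathcal A$. This forces $W'=W$ and $v=t$, which proves (E).

**Complexity.** Given $\beta(Y)<t$, condition (E) says three things: $Y\to W$ is the only arc satisfying (3); $a(Y)=t-1$; and $W$ is the only child $Q\neq Y$ of $Y$ with $Q_{t-1}\in\mathcal A$. All three can be checked in linear time from $\mathcal X$ and the quantities of Theorem 2. ∎

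**Proof of Corollary 1.** The intermediate vertices are the $F_{t-\gamma}$ with $F\in K\setminus\{X\}$. If $K=\{X\}$ there are none, so statement 3 of Theorem 1 holds. Suppose $K\ne\{X\}$.

For $\gamma=0$, statement 3 fails exactly when an intermediate vertex reaches $Y_t$ by a possibly trivial directed path avoiding $X_t$. Such a path lies at time $t$, and (E) cannot hold. This gives the second case.

For $\gamma\ge1$, we have $Y_t\notin\mathcal A$. Every $F\in K\setminus\{X\}$ has an arc $F\to W$ inside $K$, and each such arc gives an exit $F_{t-\gamma}\to W_t$. So statement 3 fails, and (E) forces $\gamma=1$, $K=\{X,Y\}$ and the absence of a self-loop on $Y$. Conversely, under these conditions $X$ is the only child of $Y$ that is an ancestor of $X$ or $Y$, so (E) holds with $W=X$. ∎
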